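# The Size of Universal Liquid Time-constant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liquid time-constant networks (LTCs) approximate every $C^1$ flow on a finite interval, but the theorem that says so does not bound the number of neurons. We determine this number, up to constant factors, for networks that have weights at most $2^p$ and tolerate noise $2^{-p}$. For each individual system, $N$ neurons are equivalent to a program with $N^2p$ bits, $Np$ memory cells and $2^p$ steps. For $C^r$ systems in dimension $n\ge2$, error $\epsilon$ takes $\Theta(1+\epsilon^{-1/(r+1)}/p)$ neurons if the initial state may be chosen freely. It takes $\Theta(1+\sqrt{\epsilon^{-n/r}/p})$ if the initial state must be affine in that of the system. Over long horizons, the number of neurons is governed by topological entropy. All upper bounds are attained with liquid time-constants in $[1/2,1]$.

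## 1 Introduction

The state $h(t)\in\mathbb R^N$ of an LTC with input $I(t)$ and output $u(t)$ obeys (Hasani et al. 2020)

$$\dot h_i=-\frac{h_i}{\tau_i}+W_i\,\sigma(\gamma_i\cdot h+\gamma_i'\cdot I+\mu_i)\,(A_i-h_i),\qquad u=Ph+b. \tag{1}$$

Here $\sigma$ is the logistic function, $\tau_i>0$ and $W_i\ge0$. Theorem 3 of that paper concerns an autonomous $C^1$ system, a compact set of initial values and a horizon $T$. It states that some finite LTC, suitably initialized, follows every trajectory to within $\epsilon$. How many neurons does a given system need, and how does this number depend on $\epsilon$ and $T$?

The usual argument (Funahashi and Nakamura 1993) approximates the vector field by a shallow network and spends one neuron per hidden unit. With the rate of Mhaskar (1996), this gives $O(\epsilon^{-n/r})$ neurons for a $C^r$ field on $\mathbb R^n$. We obtain much smaller networks and prove that they are optimal.

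**A characterization for every system.** In Section 3, we prove a direct and an inverse theorem. A flow has a small LTC exactly when it has a short program with small memory and bounded running time.

**Optimal dependence on accuracy.** In Section 4.1, we find the worst-case size for $C^r$ systems, with no logarithmic gap. For affine initialization the result also covers systems with inputs.

**Optimal dependence on the horizon.** In Section 4.2, we show that size times precision grows like topological entropy times $T$.

**Why bound the precision?** There are two reasons.

I) One real number can hold unlimited information, so a neuron count should be accompanied by a precision.

II) Every solver and every physical device perturbs Eq. 1. Our networks withstand such perturbations at all times in $[0,T]$.

## 2 LTCs at finite precision

We use the maximum norm and base-2 logarithms. For an integer $r\ge1$, let $\mathcal F_r$ consist of the $C^r$ maps $F:\mathbb R^{n+m}\to\mathbb R^n$ whose partial derivatives of orders $0,\dots,r$ are bounded by 1. The target system is

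$$\dot x=F(x,I),\qquad x(0)=x_0\in D\subset[0,1]^n,\qquad 0\le t\le T,$$

where $T\ge1$ and $I:[0,T]\to[0,1]^m$ is any 1-Lipschitz input. When $m=0$, we write $\varphi_t$ for the flow. Section S4 reduces the setting of Hasani et al. to this one.

**Definition 1.** An *$(N,p)$-network* is an LTC $\dot h=V(h,I)$ of the form (1), together with an initialization $\iota:D\to[-2^p,2^p]^N$. It has $N$ neurons. Its parameters, with $1/\tau_i$ in place of $\tau_i$, are reals of magnitude at most $2^p$. A *run* from $x_0$ is any absolutely continuous path with

$$|h(0)-\iota(x_0)|\le2^{-p},\qquad |\dot h-V(h,I)|\le2^{-p}\quad\text{a.e.}$$

The *error* is the supremum of $|u(t)-x(t)|$ over initial values, inputs, runs and times.

Increasing $p$ or adding idle neurons cannot increase the error. We call a network *normalized* if $\tau_i=W_i=A_i=1$ for all $i$. Its liquid time-constants $1/(1+\sigma)$ then lie in $[1/2,1]$.

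We treat two settings.

- In the *free* setting, $\iota$ is arbitrary, as the statement of Hasani et al. allows.
- In the *affine* setting, $D=[0,1]^n$ and $\iota$ is affine, as in their proof.

## 3 Size of LTCs by program length

Fix a universal Turing machine with work tapes and three read-only tapes, holding a program, a hint and a query. It simulates any fixed machine at the cost of a constant prefix, a constant factor in space and a polynomial overhead in time.

**Definition 2.** An *$(N,p)$-program* is a string of $N^2p$ bits, and a *hint* is a string of $Np$ bits. Shorter strings are padded. The pair is *$\eta$-accurate* for $g:[0,1]^\nu\to\mathbb R^n$ if the following holds for every query $\alpha\in[0,1]^\nu\cap2^{-p}\mathbb Z^\nu$. The machine halts within $2^p$ steps, uses at most $Np$ work cells, and returns $y\in2^{-p}\mathbb Z^n$ with $|y|\le2^{p+1}$ and $|y-g(\alpha)|\le\eta$.

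In the affine setting, the hint is zero and $g(x_0,s)=\varphi_{sT}(x_0)$. In the free setting, one program must serve all $x_0\in D$, the hint may depend on $x_0$, and $g(s)=\varphi_{sT}(x_0)$.

Let $e_{\rm prog}(N,p)$ be the least achievable $\eta$, and let $e_{\rm net}(N,p)$ be the infimum of the errors of $(N,p)$-networks. Let $L\ge1$ be a Lipschitz constant of $g$. One may take $L=T$ in the free setting and $L=T+e^{nT}$ in the affine setting.

**Theorem 1.** *There is an integer $C=C(n)$ such that, for every autonomous $F\in\mathcal F_1$, in both settings, and whenever $N,T\le2^p$,*

$$e_{\rm net}(CN,Cp)\le e_{\rm prog}(N,p)+CL2^{-p}, \tag{2}$$

$$e_{\rm prog}(CN,Cp)\le e_{\rm net}(N,p)+2^{-p}. \tag{3}$$

*The bound in Eq. 2 is attained by a normalized network.*

The proof is in Section S1. For Eq. 2, the synapses store the program and the neurons store its memory. A fast internal clock reruns the program throughout $[0,T]$, and a median over several copies makes the reading of real numbers reliable. For Eq. 3, we observe that a fine Euler polygon is itself a run.

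## 4 On the number of neurons of LTCs

### 4.1 Measuring size against accuracy

Let $D=[0,1]^n$. Denote by $N_{\rm free}$ and $N_{\rm aff}$ the least $N$ such that every $F\in\mathcal F_r$ has an $(N,p)$-network of error at most $\epsilon$ in the respective setting.

**Theorem 2.** *Fix $n,m,r,T$. There is a constant $C$ such that, for all sufficiently small $\epsilon$ and all $p\ge C\log(1/\epsilon)$,*

$$N_{\rm free}\asymp1+\frac{\epsilon^{-1/(r+1)}}{p}\qquad(m=0,\ n\ge2), \tag{4}$$

$$N_{\rm free}\asymp1+\big(\epsilon\,p^{r+1}\big)^{-1/(2r+1)}\qquad(m=0,\ n=1), \tag{5}$$

$$N_{\rm aff}\asymp1+\sqrt{\frac{\epsilon^{-(n+m)/r}}{p}}\qquad(m\ge0,\ n\ge1). \tag{6}$$

*The implied constants do not depend on $\epsilon$ or $p$. Normalized networks attain the upper bounds.*

The proof is in Section S2. The upper bounds use a code for smooth functions that can be decoded in little space. The lower bounds use fields whose trajectories reveal more bits than the weights and initial states can hold.

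### 4.2 Measuring size against the horizon

Let $m=0$, and let $D$ be compact and forward invariant. Let $S(T,\epsilon)$ be the least number of trajectories from $D$ such that every trajectory from $D$ stays within $\epsilon$ of one of them on $[0,T]$. The topological entropy is

$$h_{\rm top}=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac{\log S(T,\epsilon)}T.$$

It is finite for $C^1$ flows, and $\liminf$ gives the same value (Katok and Hasselblatt 1995, Sections 3.1–3.2). Let $N_F(\epsilon,T,p)$ be the least size of a freely initialized network of error at most $\epsilon$ for $F$.

**Theorem 3.** *There is $C=C(n)$ such that, for every such $D$ and $F\in\mathcal F_1$, and every $p=p(T)$ with $C\log T\le p=o(T)$,*

$$\frac{h_{\rm top}}2\le\lim_{\epsilon\to0}\liminf_{T\to\infty}\frac{pN_F}{T}\le\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac{pN_F}{T}\le C\,h_{\rm top}.$$

The proof, in Section S3, applies Theorem 1 to a block code for trajectories.

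### 4.3 Discussion of the bounds

**Table 1:** Autonomous $C^r$ systems with $n\ge2$. The last two rows take $p\asymp\log(1/\epsilon)$.

| Result | Initialization | Neurons | Weights and inverse noise |
|---|---|---|---|
| Hasani et al. (2020) | affine in the proof | finite | not bounded |
| Shallow approximation of $F$ | affine | $O(\epsilon^{-n/r})$ | not bounded |
| Theorem 2 | affine | $\Theta\big(\epsilon^{-n/(2r)}/\sqrt{\log(1/\epsilon)}\big)$ | polynomial in $1/\epsilon$ |
| Theorem 2 | free | $\Theta\big(\epsilon^{-1/(r+1)}/\log(1/\epsilon)\big)$ | polynomial in $1/\epsilon$ |

**I)** The choice of initialization changes the exponent. A free initial state can carry a description of the trajectory. For $C^1$ systems the optimal size is then of order $\epsilon^{-1/2}/\log(1/\epsilon)$ in every dimension $n\ge2$.

**II)** The range of $p$ in Theorem 2 is optimal up to a constant. To separate $x_0=0$ from $x_0=(1,\dots,1)$ at time zero, the first row of $P$ needs $\ell^1$ norm at least $(1-2\epsilon)2^{-p-1}$. Initial noise then forces $\epsilon\ge(1-2\epsilon)2^{-2p-1}$, whatever $N$ is.

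**III)** Theorem 2 also holds for noiseless networks whose parameters and initialization data are multiples of $2^{-p}$. The upper bounds follow by rounding (Lemma 1), and the lower bounds by the same count.

## 5 Related Works

**Universality in continuous time.** The LTC theorem (Hasani et al. 2018, 2020) follows the method of Funahashi and Nakamura (1993). Hanson and Raginsky (2020) treat stable systems on infinite horizons and give sufficient neuron counts for a subclass. Álvarez-López, Ortega and Rossmannek (2026) prove universality for fading-memory filters. We know of no earlier matching size bounds, or inverse theorem, for LTCs.

**Size and precision.** The closest rate results concern feed-forward or discrete-time models. Ou, Schenkel and Bölcskei (2024) prove that quantized ReLU networks are memory-optimal for Lipschitz functions. Pan, Hutter and Bölcskei (2024) prove entropy optimality of recurrent networks for fading-memory systems. Abadie, Hutter and Bölcskei (2026) approximate functions with fixed recurrent networks, and the preprints [A, B] give storage and runtime trade-offs for iterated networks.

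**Networks and programs.** Balcázar, Gavaldà and Siegelmann (1997) and Musat (2026) relate discrete-time networks to Kolmogorov complexity. Kratsios et al. (2026) compile circuits into networks. Blanc and Bournez (2024) identify the precision of robust ODEs with computational space. Theorem 1 accounts for description length and memory together, up to constant factors, within Eq. 1.

**Borrowed tools.** Several ideas in our proofs are known.

- Counter routines are from Minsky (1967).
- The two-phase clock is due to Branicky (1995), with robust versions by Graça, Campagnolo and Buescu (2008).
- Storing $N^2$ entries among $N$ gates goes back to threshold circuits (Lupanov 1973). Packing bits into weights appears in Bartlett, Maiorov and Meir (1998).
- Medians are used to remove quantization boundaries by Lu et al. (2021) and Siegel (2023).
- Differential coding of Taylor coefficients and packing by bumps follow Kolmogorov and Tikhomirov (1959).
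- Entropy as the data rate of a trajectory is familiar from state estimation (Savkin 2006).

## 6 Conclusions, Scope and Limitations

We characterized the size of LTC approximations for each autonomous system, and found its optimal dependence on accuracy, horizon and precision.

**Training.** These are existence results. The networks have large constants and fast internal dynamics, and we do not claim that gradient descent finds them.

**Other architectures.** The lower bounds count information and are not specific to LTCs. They do not show that LTCs outperform other recurrent models.

**Cases not covered.** We prove no lower bound for noiseless networks with exact real weights. We treat inputs only in Eq. 6.

# Supplementary Materials

## S1 Proof of Theorem 1

We pass from a program to a counter machine, then to a piecewise linear ODE, and finally to an LTC.

### S1.1 Notations

Throughout this section, $N,T\le2^p$ and $\nu\le n+m+1$.

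*Moderate numbers.* A number is moderate if its magnitude is at most $2^{O(p)}$. Each proof makes a bounded number of successive choices, each polynomial in the earlier ones, so all of them remain moderate.

*Circuits.* A circuit consists of gates $y\mapsto y_+=\max(y,0)$ arranged in layers. Each gate's argument is affine in the inputs and the gates of earlier layers. Each output is affine in the inputs and all gates. A circuit is *small* if it has $O(1)$ layers, $O(N)$ inputs, outputs and gates, and moderate coefficients. Its Lipschitz constant is then moderate. Clipping to an interval, or taking the median of $O(1)$ numbers, uses $O(1)$ gates.

*Approximate solutions.* A $\delta$-solution of $\dot z=G(z,\alpha(t))$ from $z_0$ is an absolutely continuous path on some $[0,T']\subset[0,T]$ with $z(0)=z_0$ and $|\dot z-G(z,\alpha)|\le\delta$ a.e.

*Counter machines.* Such a machine has finitely many states and integer counters. Each state tests whether one specified counter is $\ge1$ or $\le0$. Each outcome determines the next state and a fixed integer vector that is added to the counters.

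### S1.2 Lemmas

**Lemma 1 (Rounding).** *Every run of an $(N,p)$-network satisfies $|h|\le2^p+2$. The parameters and initialization can be rounded to $O(p)$ binary digits so that initial states change by at most $2^{-p}/8$, as do $V$ and the readout on the box $|h|\le2^p+3$. Exact solutions of the rounded network are then runs of the original one. The rounded parameters take $O(N^2p)$ bits. A rounded initial state, or a rounded affine initialization, takes $O(Np)$ bits.*

*Proof.* If $|h_i|\ge2^p$, then $h_iV_i\le0$. The initial and accumulated noise total at most $(1+T)2^{-p}\le2$, which gives the first claim.

On the larger box, $V$ and the readout have moderate size and moderate Lipschitz constants in both state and parameters. An affine $\iota$ has coefficients at most $2^{p+1}$. Hence $O(p)$ digits suffice. A solution of the rounded network is a run while it remains in the larger box, so it never leaves the smaller one. ∎

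**Lemma 2 (Counter machine).** *For each $(N,p)$-program there are a moderate integer $R\ge1$ and a machine with $O(N)$ states, $O(N)$ counters and moderate increments, with the following property. Start it with $2^p\alpha$ in $\nu$ query counters, the hint in $N$ counters of $p$ bits each, and zero elsewhere. If the program returns $y$ within the bounds of Definition 2, then after $R$ steps $n$ output counters hold $2^py$.*

*Proof.* Clearing, copying, adding, comparing, and multiplying or dividing by a constant are the usual loops on scratch counters, each with $O(1)$ states. Composing them, we can read or overwrite a digit whose position is held in another counter. On moderate numbers these routines take a moderate number of steps.

An array of $O(N)$ counters can be accessed by index using $O(N)$ states. A chain of states decrements a copy of the index. When the copy reaches zero at the $j$th state, the chain exits into a private routine for counter $j$. We keep every tape except the program tape in such arrays, with $p$ cells per counter.

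Cut the program into $N^2$ words $\Theta_{ij}\in\{0,\dots,2^p-1\}$. To fetch word $(i,j)$, a chain first selects $i$. A single transition then adds $(\Theta_{i1},\dots,\Theta_{iN})$ to an empty array of $N$ counters. We copy entry $j$ and clear the array. This also uses $O(N)$ states.

Head positions occupy $O(1)$ counters, and the constants $N$ and $p$ are loaded by increments. Each of the finitely many transitions of the universal machine receives its own copy of these routines. Its at most $2^p$ steps therefore take moderate time. Finally, we convert the answer into the output counters and enter a self-loop with zero increment. ∎

**Lemma 3 (Evaluation along a signal).** *For each $(N,p)$-program there are a small circuit $G$, a number $\delta>0$ with $1/\delta$ moderate, and an initial state $z_0$ as follows. The state $z_0$ is affine, with moderate coefficients, in the hint words and in a vector $Y_0\in[-1,1]^n$.*

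*Suppose that the program and hint are $\eta$-accurate for an $L$-Lipschitz map $g$, with $L\ge1$. Let $\alpha(t)\in[0,1]^\nu$ be 2-Lipschitz. Then all $\delta$-solutions of $\dot z=G(z,\alpha(t))$ from $z_0$ obey one moderate bound, and $n$ designated coordinates $Y$ satisfy*

$$|Y(t)-g(\alpha(t))|\le\eta+O(L2^{-p})+|Y_0-g(\alpha(0))|\,\mathbf 1_{t<2^{-p}}. \tag{S1}$$

*Proof.* Put $\theta=1/(8\nu+4)$. Let $H$ be the continuous ramp that equals 0 up to $\frac12-\theta$, equals 1 from $\frac12+\theta$ on, and is affine in between. For $c\ge0$ define the dead zone

$$\operatorname{dz}(y,c)=(y-c)_+-(-y-c)_+ .$$

It equals $y$ if $c=0$, vanishes if $|y|\le c$, and otherwise has the sign of $y$.

**Part 1. A discrete map.** Represent a configuration of the machine of Lemma 2 by real vectors $(q,c)$, where $q$ is indexed by the states. Suppose that state $a$ tests counter $i(a)$ and has successors $a^\pm$ and increments $\xi_a^\pm$. A *machine step* is

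$$e_a^+=\big(H(q_a)+H(c_{i(a)})-1\big)_+,\qquad e_a^-=\big(H(q_a)-H(c_{i(a)})\big)_+,$$

$$q\mapsto\sum_{a,\pm}e_a^\pm\mathbf 1_{a^\pm},\qquad c\mapsto c+\sum_{a,\pm}e_a^\pm\xi_a^\pm .$$

We always have $e_a^\pm\in[0,1]$. Suppose that $q$ is within $\frac12-\theta$ of a state's indicator vector, and that $c$ is within $\frac12-\theta$ of an integer vector. Then the correct transition has $e=1$ and all others have $e=0$. In particular, the step does not amplify errors in $c$.

Let $v$ consist of a timer $c_0$, a hint register, the vector $Y$, and $2\nu+1$ copies of $(q,c)$, indexed by $j=-\nu,\dots,\nu$. Put $f=1-H(c_0)$. The map $\Phi(v,\alpha)$ keeps the hint register and sends $c_0$ to $c_0-1+(R+1)f$. On the other coordinates it acts as follows.

- If $f=0$, it keeps $Y$ and applies a machine step to every copy.
- If $f=1$, it sets $Y$ to $2^{-p}$ times the coordinatewise median of the copies' output counters. It also restarts copy $j$ in the start state, with query counters $2^p\alpha_i+j/(2\nu+1)$, hint counters taken from the register, and zero elsewhere.

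We choose between a value $y$ for $f=1$ and a value $y'$ for $f=0$ by the formula $\operatorname{dz}(y,B(1-f))+\operatorname{dz}(y',Bf)$. Finally, we clip every coordinate to $[-B,B]$. For moderate $B$, this makes $\Phi$ a small circuit. Only the query counters depend on $\alpha$, and they are $2^p$-Lipschitz in it.

The initial vector $v_0$ holds the hint in the register, $Y=Y_0$, output counters $2^pY_0$, and zero elsewhere.

**Part 2. Perturbed orbits.** Set

$$Q=\lceil 8\cdot2^pT/\theta\rceil,\quad J=Q(R+1),\quad \Delta=T/J,\quad t_k=k\Delta,\quad \beta=\frac{2^{-p}\theta}{4J}.$$

Call $v_0,v_1,\dots$ *admissible* if every coordinate of $v_{k+1}-\Phi(v_k,\alpha(t_k))$ has magnitude at most $\beta$, with an extra allowance of $2^{p+1}\Delta$ in the query counters. We consider only $k\le J$.

Along such a sequence the timer drifts by at most $J\beta\le\theta/4$. Thus $f=1$ at multiples of $R+1$, and $f=0$ otherwise. Between restarts, each counter changes by a moderate amount per step. By induction on $k$, all values to be selected or clipped obey a moderate bound that does not depend on $B$, provided $B$ exceeds it. Fix such a $B$. Selection is then exact and clipping has no effect.

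Consider a restart at step $k$. Call copy $j$ *good* if all $\nu$ numbers $2^p\alpha_i(t_k)+j/(2\nu+1)$ are at distance at least $2\theta$ from $\mathbb Z+\frac12$. Distinct shifts differ by at least $4\theta$ modulo 1. Each $i$ therefore spoils at most one copy, and at least $\nu+1$ copies are good.

In a good copy, the nearest integers lie in $[0,2^p]$ and encode a query within $2^{-p}$ of $\alpha(t_k)$. Until the next restart, the perturbations of any counter, including the drift of the hint register, total at most

$$2J\beta+2^{p+1}(R+1)\Delta\le\theta .$$

The counters thus stay within $\frac12-\theta$ of the exact computation on that query, and $q$ stays within $\beta$ of the correct indicator. After $R$ machine steps, $2^{-p}$ times the output is within $\eta+(L+1)2^{-p}$ of $g(\alpha(t_k))$. The good copies form a majority, so the median satisfies the same bound.

The median is written into $Y$ at step $k+R+1$ and kept, up to a drift $J\beta\le2^{-p}$, until the following restart replaces it. By then at most $3T/Q<2^{-p}$ time has passed since $t_k$. The restart at step 0 writes $Y_0$, which is replaced by time $t_{R+2}<2^{-p}$. Consequently, for every $k$ and every $t\in[t_k,t_{k+1}]$, the $Y$-coordinates of both $v_k$ and $\Phi(v_k,\alpha(t_k))$ satisfy Eq. S1.

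**Part 3. The clock.** Let $M=8(B+1)$ and $\omega=2\pi/\Delta$. Define $G$ on $z=(v,w,o_1,o_2)$ by

$$\dot o_1=\omega o_2,\qquad \dot o_2=-\omega o_1,$$

$$\dot w=K\operatorname{dz}\big(\Phi(v,\alpha)-w,\ M(\tfrac12-o_1)_+\big),\qquad \dot v=K\operatorname{dz}\big(w-v,\ M(\tfrac12+o_1)_+\big),$$

with $z_0=(v_0,v_0,0,1)$. Assume $\delta T\le1/16$. Rotations preserve Euclidean length, so every $\delta$-solution has $|o_1-\sin\omega t|\le1/8$.

Each coordinate of $w$ or $v$ moves toward its target, which is the same coordinate of $\Phi(v,\alpha)$ or of $w$. While the target stays in an interval, the coordinate's distance $d$ from that interval satisfies

$$\dot d\le\delta\quad\text{a.e.},\qquad \dot d\le-Kd+\delta\quad\text{a.e. while its dead zone has width }0. \tag{S2}$$

Since $|\Phi|\le B$, this gives $|w|,|v|\le B+1$.

In the first half of $[t_k,t_{k+1}]$, the dead zone of $v$ has width at least $3M/8>2(B+1)$. Hence $v$ moves by at most $\delta\Delta$. The target of $w$ therefore stays within $\operatorname{Lip}(\Phi)\delta\Delta$ of $\Phi_k:=\Phi(v(t_k),\alpha(t_k))$, plus $2^{p+1}\Delta$ in the query counters. The dead zone of $w$ has width 0 on $[t_k+\Delta/8,\,t_k+3\Delta/8]$.

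In the second half the roles are exchanged: $w$ moves by at most $\delta\Delta$, and $v$ relaxes to $w$ for a time at least $\Delta/4$. Applying Eq. S2 twice, $v(t_{k+1})$ differs from $\Phi_k$ by at most

$$(\operatorname{Lip}(\Phi)+3)\delta\Delta+4(B+1)e^{-K\Delta/4}, \tag{S3}$$

plus the extra allowance in the query counters. Throughout the period, each coordinate of $v$ is within the same distance of the segment joining its values in $v(t_k)$ and $\Phi_k$.

Choose moderate $K$ and $1/\delta$ so that Eq. S3 is at most $\beta$. Then $v(t_0),v(t_1),\dots$ is admissible, and Part 2 yields Eq. S1 at all times. ∎

**Lemma 4 (Realization by an LTC).** *Let $G(z,I)$ be a small circuit, and let $B$ and $1/\delta>1$ be moderate. There are a normalized LTC with $O(N)$ neurons and precision $p'=O(p)$, a linear readout, and an initialization affine in $z_0$, with the following property. Suppose that all $\delta$-solutions of $\dot z=G(z,I(t))$ from $z_0$ are bounded by $B$. Then the readout of every run is within $\delta$ of a $\delta$-solution on $[0,T]$.*

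*Proof.* **Part 1. Gates become fast variables.** Introduce a variable $\rho_j$ for each gate $j$, and write $l$ for its layer. Put $\zeta=(z,\rho)$. Let $y_j(\zeta,I)$ and $\widehat G(\zeta,I)$ be the affine gate arguments and outputs, with $\rho$ substituted for the gate values. For $\eta\in(0,\frac12)$, consider

$$\dot z=\widehat G(\zeta,I),\qquad \dot\rho_j=K_l\big(e^{(y_j-\rho_j)/\eta}+e^{-\rho_j/\eta}-1\big). \tag{S4}$$

Choose moderate $R_1,R_2,\dots$ successively so that $|y_j|\le R_l-2$ whenever $|z|\le B+1$ and the variables of each earlier layer $l'$ have magnitude at most $R_{l'}+2$. Let $\zeta_0$ have $z=z_0$ and $\rho_j=R_l$. Put $d_j=\rho_j-(y_j)_+$, and define the region $\Omega$ of pairs $(\zeta,I)$ by

$$|z|\le B+1,\qquad|\rho_j|\le R_l+2,\qquad d_j\ge-2\eta\quad\text{for all }j.$$

The larger exponent in Eq. S4 equals $-d_j/\eta$, which is at most 2 on $\Omega$.

Take a path in $\Omega$ that starts within $\eta$ of $\zeta_0$ and satisfies Eq. S4 up to an error $\eta$. Then $1\le d_j(0)\le R_l+1$. The speed $|\dot z|$ has a moderate bound independent of $\eta$ and the $K_l$. Also $|\dot\rho_j|\le15K_l$ if $K_l\ge1$. Since $y_j$ involves only $z$, $I$ and earlier layers, for any given $\eta$ we can choose $K_1,K_2,\dots$ successively so that

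$$K_l/8\ge|\dot y_j|+1,\qquad K_l\eta/8\ge R_l+1 .$$

If $d_j\ge\eta$, the bracket in Eq. S4 is at most $2/e-1<-\frac14$. Then $\dot\rho_j<0$ and $\dot d_j\le-K_l/8$. If $d_j\le-\eta$, the bracket is at least $e-1$, and $\dot d_j>0$. It follows that $d_j\ge-\eta$ and $-\eta\le\rho_j\le R_l+1$ throughout, and that $|d_j|\le\eta$ for $t\ge\eta$.

By induction on the layers, $|\widehat G-G(z,I)|\le2^{O(p)}\eta$ for $t\ge\eta$. For $t<\eta$ this difference is moderate. Hence $\tilde z(t)=z_0+\int_0^tG(z,I)$ satisfies

$$|\tilde z-z|\le2^{O(p)}\eta,\qquad|\dot{\tilde z}-G(\tilde z,I)|\le2^{O(p)}\eta,$$

with factors independent of $\eta$ and the $K_l$. Fix $\eta$, with $1/\eta$ moderate, so that both bounds are at most $\delta$, and then fix moderate $K_l$ as above. Now $\tilde z$ is a $\delta$-solution, so $|z|\le B+\delta<B+1$. Thus all inequalities defining $\Omega$ stay strict along the path.

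**Part 2. Exponentials become neurons.** The right side of Eq. S4 is $-\zeta+a(\zeta,I)$ plus a linear combination of exponentials, where $a$ is affine and moderate on $\Omega$. Replace each $a_i$ by $(e^{\kappa a_i}-1)/\kappa$. When $|\kappa a_i|\le1$, this changes it by at most $\kappa a_i^2$. Choose $1/\kappa$ moderate so that $|\kappa a_i|\le1$ and $\kappa a_i^2\le\eta/2$ on $\Omega$, and so that $\kappa|\zeta_0|\le1$ whenever $|z_0|\le B$.

The resulting field is $-\zeta+E\,e^{\chi(\zeta,I)}$. Here $\chi$ is a vector of $O(N)$ affine functions, one of them zero, and all are at most 2 on $\Omega$. The matrix $E$ has moderate entries, and its columns include $1/\kappa$ times each standard basis vector. For $\lambda\in(0,1)$ define the normalized LTC

$$\dot h_k=-h_k+\sigma\big(\chi_k(Eh/\lambda,I)+\ln\lambda\big)(1-h_k),\qquad \zeta:=Eh/\lambda .$$

Initialize the neurons belonging to those columns at $\lambda\kappa\zeta_0$, and all others at zero. This initialization is affine in $z_0$ and gives $\zeta=\zeta_0$.

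Consider a run with initial and dynamical noise at most $\lambda^2$. While $(\zeta,I)\in\Omega$, gate $k$ lies in $[0,e^2\lambda]$ and equals $\lambda e^{\chi_k}+O(\lambda^2)$. Hence $|h_k|\le9\lambda$ and $\dot h=-h+\lambda e^\chi+O(\lambda^2)$. Therefore

$$\dot\zeta=-\zeta+Ee^\chi+O(\|E\|\lambda),\qquad\zeta(0)=\zeta_0+O(\|E\|\lambda).$$

Choose $1/\lambda$ moderate so that both errors are at most $\eta/2$. Part 1 applies up to the first exit from $\Omega$ and shows that no exit occurs. The $z$-coordinates of $Eh/\lambda$ are the required readout. Finally, choose $p'=O(p)$ so that $2^{p'}$ exceeds $\lambda^{-2}$ and the magnitudes of all parameters. ∎

### S1.3 Proof of the theorem

*Proof of Eq. 2.* Take an optimal program and its system from Lemma 3, and decrease $\delta$ so that $\delta T\le2^{-p}$.

In the affine setting, append variables $(\bar x,s)$ with derivative $(0,1/T)$ and initial value $(x_0,0)$. Let $\alpha$ be $(\bar x,s)$ clipped to the unit cube, and take $Y_0=x_0=g(\alpha(0))$. Along any $\delta$-solution, $\alpha$ is 2-Lipschitz and within $2^{-p}$ of $(x_0,t/T)$. By Lemma 3, the solution is moderate and

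$$|Y(t)-\varphi_t(x_0)|\le e_{\rm prog}(N,p)+O(L2^{-p}).$$

The initial state is affine in $x_0$, so Lemma 4 gives the network. In the free setting, omit $\bar x$ and load the hint belonging to $x_0$. ∎

*Proof of Eq. 3.* Take a network of error at most $e_{\rm net}(N,p)+2^{-p}/2$, and round it by Lemma 1. The program stores the rounded parameters and $O(p)$ digits of $T$. It reads the initial state from the hint, or computes it from the rounded affine map and the leading $O(p)$ digits of $x_0$.

It then takes $2^q$ Euler steps $h_{k+1}=h_k+2^{-q}S_k$, where $q=O(p)$. The vector $S_k$ has $O(p)$ digits and satisfies $|S_k/T-V(h_k)|\le2^{-p}/4$. To evaluate $\sigma$, it returns 0 or 1 outside an interval of length $O(p)$, and uses $O(p)$ terms of the exponential series inside it.

We claim that the polygon through the points $(kT2^{-q},h_k)$ is a run. If this holds up to node $k$, then $|h_k|\le2^p+2$. For large enough $q=O(p)$, the next segment stays in the larger box of Lemma 1, and $V$ varies by at most $2^{-p}/2$ along it. The claim follows by induction.

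The program returns the rounded readout at the last node not later than $sT$. For large enough $q=O(p)$, this is within $2^{-p}/2$ of the run's output at $sT$. The program has $O(N^2p)$ bits and uses a hint of $O(Np)$ bits, $O(Np)$ cells and $2^{O(p)}$ steps. ∎

## S2 Proof of Theorem 2

Constants may now depend on $n,m,r,T$.

**Lemma 5 (Coding).** *Let $f:[0,1]^d\to\mathbb R$ be $C^r$, with derivatives up to order $r$ bounded by a constant. For each $J\ge1$ there is a string of $O(2^{Jd})$ bits from which a fixed algorithm evaluates $f$ to within $O(2^{-Jr})$, in space $O(J)$ and time $2^{O(J)}$.*

*Proof.* For a dyadic cube $Q$ of side $2^{-j}$ and lowest corner $x_Q$, and for $|\beta|<r$, put

$$c_{Q,\beta}=2^{j(r-|\beta|)}\,\partial^\beta f(x_Q)/\beta!,\qquad b_{Q,\beta}=\lfloor c_{Q,\beta}\rfloor .$$

Let $Q'$ be the child of $Q$ with corner $x_Q+2^{-j-1}e$, where $e\in\{0,1\}^d$. Taylor's formula gives

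$$c_{Q',\beta}=\sum_{\beta'\ge\beta,\ |\beta'|<r}\binom{\beta'}{\beta}2^{r-|\beta'|}e^{\beta'-\beta}c_{Q,\beta'}+O(1).$$

The coefficients are bounded integers. So the same relation holds for $b$, with an integer remainder of size $O(1)$. Store the root's values of $b$, and all remainders down to level $J$, in fields of fixed length. This takes $O(2^{Jd})$ bits.

Given $x$, truncate it to $Jr$ digits and descend to a level-$J$ cube $Q$ containing it, updating $b$ on the way. All numbers and addresses have $O(J)$ digits. Return

$$2^{-Jr}\sum_{|\beta|<r}b_{Q,\beta}\big(2^J(x-x_Q)\big)^\beta .$$

By Taylor's formula the error is $O(2^{-Jr})$. ∎

**Lemma 6 (Packing).** *Let $d=n+m$, and let $M\ge2\ell$ be a multiple of the positive integer $\ell$. There are $2^{M^d}$ fields in $\mathcal F_r$ and $M^d/\ell$ tests, each consisting of an initial value and a constant input, with the following property. For any two of the fields, the trajectories of some test differ by at least $c_0M^{-r}/\ell$ at some time in $[0,T]$. Here $c_0>0$ is a constant.*

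*Proof.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals 1 on $[\frac14,\frac34]^d$. Let $v=\ell/(MT)\le\frac12$. For bits $\omega_a$ indexed by $a\in\{0,\dots,M-1\}^d$, let $F_\omega$ have first component

$$v+cM^{-r}\sum_a\omega_a\,\psi\big(M(x,I)-a\big),$$

and all other components zero. For a small constant $c\le1/T$, we have $F_\omega\in\mathcal F_r$, and the speed lies in $[v,2v]$.

Group the grid cubes into rows of $\ell$ consecutive cubes in the first direction. The test of a row is the point $(x_0,I)$ at the center of its left face. Its trajectory crosses the row by time $T$.

Given $\omega\ne\omega'$, take a row on which they differ, and the first cube of that row where they differ. The two trajectories enter this cube together. One crosses it at speed $v$. The other is never slower, and it is faster by $cM^{-r}$ on the middle half, where it spends a time at least $1/(4Mv)$. When it leaves the middle half, it leads by at least $cM^{-r}/(4Mv)=cTM^{-r}/(4\ell)$. ∎

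### S2.1 Upper bounds

Let $N\ge2$ and $p\ge C_0\log N$, with $C_0$ a large constant. Each fixed polynomial in $Np$ that occurs below is then at most $2^p$. So all our decoders meet the time bound of Definition 2, and errors $O(2^{-p})$ can be absorbed. We construct normalized $(O(N),O(p))$-networks with errors

$$O\big((Np)^{-r-1}\big),\qquad O\big((Np)^{-1}(N^2p)^{-r}\big),\qquad O\big((N^2p)^{-r/(n+m)}\big) \tag{S5}$$

in the cases of Eqs. 4, 5 and 6, respectively.

*Free setting, $n\ge2$.* The curve $s\mapsto\varphi_{sT}(x_0)$ has bounded derivatives up to order $r+1$. Apply Lemma 5 to each coordinate, with $d=1$, smoothness $r+1$ and $2^J\asymp Np$. Use the codes as the hint, and apply Theorem 1.

*Free setting, $n=1$.* Choose powers of two $\eta\asymp(N^2p)^{-r}$ and $\ell\asymp Np$, and put $\Delta=\eta/\ell$. By Lemma 5, a program of $O(N^2p)$ bits evaluates a function $\tilde f$ with values in $\eta\mathbb Z$ and with $|\tilde f-TF|=O(\eta)$ on $[-T-2,T+2]$. It integrates $dx/ds=TF(x)$ by the steps $y\mapsto y+\Delta\tilde f(y)$.

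Split $[0,1]$ into $\ell$ equal blocks. Suppose the error is at most $\Delta$ at the start of a block. By the discrete Grönwall inequality, it is $O(\Delta+(\eta+\Delta)/\ell)=O(\Delta)$ throughout the block. In particular, the iterates stay in the interval above. Adding a bounded integer multiple of $\Delta$ at the end of the block restores an error of at most $\Delta$.

The hint lists these $\ell$ integers, together with $x_0$ rounded to a multiple of $\Delta$. All numbers have $O(\log(Np))$ digits. Returning the last iterate not later than the queried time gives accuracy $O(\Delta)$. Now apply Theorem 1.

*Affine setting.* Let $R_0=1+2T$, and let $g$ be the restriction of $F$ to $[-R_0,R_0]^n\times[0,1]^m$, rescaled to the unit cube. Lemma 5 gives an $(O(N),p)$-program for $g$ with accuracy $\eta=O((N^2p)^{-r/(n+m)})$.

Take its system from Lemma 3, with $Y_0=0$ and $\delta\le2^{-p}$. Append a variable $y$ with $y(0)=x_0$, whose derivative is $Y$ clipped to $[-1,1]^n$. Let $\alpha$ be $(y,I)$, rescaled in the same way.

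Along a $\delta$-solution we have $|\dot y|\le2$, so $\alpha$ is 2-Lipschitz and stays in the cube. Since $|F|\le1$, clipping does not increase the error in Eq. S1. Hence

$$|\dot y-F(y,I)|\le\eta+O(2^{-p})+\mathbf 1_{t<2^{-p}} .$$

Grönwall's inequality gives $|y-x|=O(\eta+2^{-p})$, and Lemma 4 gives the network.

Finally, replace $p$ by a small constant fraction of itself, and take the least $N\ge2$ for which Eq. S5 is at most $\epsilon$. This $N$ is at most polynomial in $1/\epsilon$, so the condition $p\ge C_0\log N$ follows from the theorem's hypothesis. The upper bounds in Eqs. 4–6 follow. ∎

### S2.2 Lower bounds

Suppose that every $F\in\mathcal F_r$ has an $(N,p)$-network of error at most $\epsilon$. For large $C$ and small $\epsilon$, we have $T\le2^p$ and $2^{-p}\le\epsilon$. We may assume $N\le2^p$, since otherwise the bounds are immediate. By Lemma 1, the exact solutions of the rounded networks have error at most $2\epsilon$.

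Apply Lemma 6, and suppose that $4\epsilon<c_0M^{-r}/\ell$. Two of its fields then cannot share both the rounded parameters and the rounded initial states of all tests. Counting bits gives, for a constant $C_1$,

$$M^d\le C_1N^2p\quad\text{(affine)},\qquad M^d\le C_1N^2p+C_1Np\,\frac{M^d}{\ell}\quad\text{(free)}. \tag{S6}$$

In the affine setting, take $\ell=1$ and let $M$ be the largest integer with $4\epsilon<c_0M^{-r}$. Then $N^2p\gtrsim\epsilon^{-(n+m)/r}$, which is the lower bound in Eq. 6.

In the free setting, take $\ell=\lceil2C_1Np\rceil$. Let $M$ be the least multiple of $\ell$ with $M\ge2\ell$ and $M^n>2C_1N^2p$. Then Eq. S6 fails, and so

$$\epsilon\ge\frac{c_0M^{-r}}{4\ell}\gtrsim\frac1{Np}\,\max\big\{Np,\ (N^2p)^{1/n}\big\}^{-r}.$$

The maximum is $Np$ for $n\ge2$ and $N^2p$ for $n=1$. This gives the lower bounds in Eqs. 4 and 5. ∎

## S3 Proof of Theorem 3

*Lower bound.* Partition $[-2^p,2^p]^N$ into $2^{2pN}$ cubes of radius $2^{-p}$. If $\iota(x_0)$ and $\iota(x_0')$ lie in the same cube, the exact solution from its center is a run for both. The two target trajectories are then within $2\epsilon$ of each other. Choosing one initial value for each occupied cube gives $\log S(T,2\epsilon)\le2pN_F$. Divide by $T$ and pass to the limits.

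*Upper bound.* Fix $\epsilon,\beta>0$. Choose an integer $T_0$ with

$$\lceil\log S(T_0,\epsilon/8)\rceil\le(h_{\rm top}+\beta)T_0 .$$

Tabulate the corresponding trajectories on $[0,T_0]$, to accuracy $\epsilon/8$ and at a dyadic time spacing of at most $\epsilon/8$. This table does not depend on $T$.

The program contains the table and $O(\log T)$ digits of $T$. Since $D$ is forward invariant, each block of length $T_0$ of the target trajectory is within $\epsilon/8$ of a tabulated trajectory. The hint lists their indices, using at most $(h_{\rm top}+\beta)(T+T_0)$ bits.

On query $s$, the program finds a sample time within $\epsilon/4$ of $sT$ and returns the table entry for that block and time. Since $|F|\le1$, its error is at most $\epsilon/2$. For large $T$, it uses space $O(\log T)$ and time $T^{O(1)}$, with constants independent of $F$, $\epsilon$ and $\beta$.

Let $C'$ be the constant of Theorem 1, and put $p'=\lfloor p/C'\rfloor$. If $p\ge C\log T$ with $C$ large, we have built an $(N',p')$-program with

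$$N'\le(h_{\rm top}+\beta)(T+T_0)/p'+O(1),\qquad N',T\le2^{p'},\qquad T2^{-p'}\to0 .$$

Theorem 1, with $L=T$, gives $N_F\le C'N'$ for large $T$. Since $p=o(T)$, we obtain $\limsup_T pN_F/T\le C'^2(h_{\rm top}+\beta)$. Let $\beta\to0$. The limits in $\epsilon$ exist by monotonicity. ∎

## S4 General domains and output neurons

**General domains.** Let $F$ be $C^r$ on an open set, and suppose that the trajectories from a compact set $D$ exist there on $[0,T]$. Their union is compact. Multiply $F$ by a smooth, compactly supported cutoff that equals 1 near this union.

An affine change of space places $D$ in the unit cube. A linear change of time then gives $F\in\mathcal F_r$ and $T\ge1$. Undoing these changes alters the readout and initialization affinely, and multiplies $1/\tau_i$ and $W_i$ by a constant. The upper bounds of Theorem 2 therefore apply under the hypotheses of Hasani et al.

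**Output neurons.** Their theorem takes the outputs to be neuron states. For Eq. 1 this requires an offset, because a neuron with $A_i\ge0$ cannot leave $[0,\infty)$ and one with $A_i\le0$ cannot leave $(-\infty,0]$. With an offset, $n$ additional neurons suffice.

Add $T+2$ to a target coordinate $x$ and to its readout $u$. Then $x\in[2,a]$ with $a=2T+3$, while $|\dot x|\le1$ and $|u-x|\le\epsilon$. Put $A=3a+4$ and $K=\ln(4A)/\epsilon$, and add the LTC neuron

$$\dot o=-o+\sigma\big(K(u-o)\big)(A-o),\qquad o(0)=x(0).$$

Allow initial and dynamical noise up to $\min(\epsilon,\frac12)$.

- If $o-x\ge2\epsilon$, the gate is at most $1/(4A)$, so $\dot o\le-2+\frac14+\frac12<-1$.
- If $o-x\le-2\epsilon$, the gate is at least $\frac12$, so $\dot o\ge-a+\frac12(A-a)-\frac12>1$.

Hence $|o-x|\le2\epsilon$ on $[0,T]$. Since $p\ge\log(1/\epsilon)$, the precision remains $O(p)$. ∎
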